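# The exact price of choosing the block size and threshold in wavelet estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai and Zhou proved that SureBlock estimates a normal mean in $\mathbb R^d$ with average risk within $Cd^{-1/4}(\log d)^{5/2}$ of the best block James–Stein rule. We construct a polynomial-time estimator for which the remainder is $C(\log d)^2/(d\log\log d)$, uniformly over $\mathbb R^d$, and prove that no estimator achieves a smaller order. For SureBlock itself, the worst remainder is asymptotic to $d^{-1/2}\log_2^{3/2}d$. In wavelet regression, the new estimator attains the minimax block thresholding risk over every Besov body with $\alpha>1/p$, and so does SureBlock when $p\ge1$.

## 1. Introduction

Let a function $f$ on $[0,1]$ be observed through

$$y_i=f(i/n)+\sigma z_i,\qquad i=1,\dots,n,\tag{1}$$

with independent $N(0,1)$ errors and known $\sigma$. A wavelet transform reduces (1) to one normal mean problem per resolution level. Block thresholding shrinks neighboring coefficients together [Hall, Kerkyacharian and Picard (1999), Cai (1999)]. It requires a block size and a threshold, whose best values depend on the signal.

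The SureBlock procedure of Cai and Zhou (2009) selects both by Stein's (1981) unbiased risk estimate, SURE. Its theory rests on their Theorem 1: in dimension $d$, the average risk of SureBlock exceeds the risk $R_{block.oracle}$ of the best choice by at most $Cd^{-1/4}(\log d)^{5/2}$. We know of no later improvement of this bound. The main result of this paper identifies the best possible remainder:

$$\inf_{\hat\theta}\sup_{\theta\in\mathbb R^d}\{R(\hat\theta,\theta)-R_{block.oracle}(\theta)\}\asymp\frac{(\log d)^2}{d\log\log d}.\tag{2}$$

We also find the worst remainder of SureBlock, including its constant. These bounds allow us to replace the smoothness conditions in the Besov theorem of Cai and Zhou (their Theorem 3) by $\alpha>1/p$.

Several lines of work are related. For term-by-term soft thresholding, Donoho and Johnstone (1995) obtained a remainder of order $d^{-1/2}(\log d)^{5/2}$. Bellec and Zhang (2021) studied SURE selection among general Lipschitz estimators. For $M$ affine estimators, the price of aggregation is of order $d^{-1}\log M$ [Leung and Barron (2006), Dalalyan and Salmon (2012), Bellec (2018)]. Polynomially many block rules suffice to approximate the oracle, so (2) shows that these nonlinear rules are strictly harder to combine.

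Empirical Bayes methods have polylogarithmic total regret against coordinatewise rules, under tail conditions on the means or their prior [Jiang and Zhang (2009), Polyanskiy and Wu (2021), Chen and Wu (2026)]. That benchmark does not cover block rules, which can exploit clustering of coefficients. Zhang (2005) attained the exact minimax constants of Besov balls in white noise. We do not improve those constants; the comparison in (2) holds at each individual signal.

Our estimator uses $Q$-aggregation [Rigollet (2012), Dai, Rigollet and Zhang (2012)] in the form given by Bellec (2018), with an added penalty for observations near the threshold. A rule with a corner is not generalized Bayes and can therefore be improved [see Brown (1971)]. The main step is to show that this improvement pays for the penalty, up to exactly the order in (2).

Section 2 treats the normal mean problem. Section 3 defines the wavelet procedure, Section 4 comments on computation, and Section 5 gives the results for regression. Section 6 contains the proofs.

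## 2. Estimation of a normal mean

Let $x=\theta+z$ with $z\sim N(0,I_d)$, and put $R(\hat\theta,\theta)=d^{-1}E\|\hat\theta-\theta\|^2$. Given $L$, cut $x$ into consecutive blocks $x_b$ of length $L$; the last is shorter if $L$ does not divide $d$. With $S_b=\|x_b\|$, the block James–Stein rule is

$$\hat\theta_b(\lambda,L)=(1-\lambda/S_b^2)_+x_b.\tag{3}$$

Its unbiased risk estimate on a block of length $\ell$ is

$$U_\ell(\lambda,S_b^2)=\ell+\frac{\lambda^2-2\lambda(\ell-2)}{S_b^2}I(S_b^2>\lambda)+(S_b^2-2\ell)I(S_b^2\le\lambda).\tag{4}$$

The benchmark of Cai and Zhou is

$$R_{block.oracle}(\theta)=\inf\{R(\hat\theta(\lambda,L),\theta):1\le L\le d^{1/2},\ \lambda\ge(L-2)_+\}.\tag{5}$$

Let $\hat\theta^S$ be the rule (3) whose parameters minimize the sum of (4) over the range in (5), subject to $\lambda\le2L\log d$. Put $\gamma_d=d^{-1/2}\log_2^{3/2}d$. The SureBlock estimator $\hat\theta^*$ equals the garrote $\hat\theta(2\log d,1)$ if $\|x\|^2\le d(1+\gamma_d)$, and equals $\hat\theta^S$ otherwise.

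### 2.1. The MixBlock procedure

Write $T=\sqrt{\log d}$. The construction uses small absolute constants $t_0,\kappa\in(0,1/2)$ and large ones $A,d_0$, chosen in this order in Section 6. Put $\omega=t_0/20$. Fix a smooth nondecreasing function $\chi$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$.

A *profile* $\eta$ acts on a block by $y\mapsto\eta(\|y\|)y/\|y\|$. The rule (3) with $\lambda=t^2$ has profile $\eta_t(r)=(r-t^2/r)_+$. For every

$$1\le L\le d,\qquad t=\sqrt{(L-2)_+}+j/d,\quad j=0,1,\dots,2d^2,$$

we define some candidates $\delta$ and a common *smooth part* $\delta^\circ$.

**Thresholds $t\ge t_0$.** The smooth part has profile $\chi((r-t)/\omega)\eta_t(r)$. Consider the cells $I_j=t+[j\kappa/T,(j+1)\kappa/T]$, $j\in\mathbb Z$, that lie in $[t-5\omega,t+5\omega]$. Let $\Lambda_j$ be the symmetric tent function of height one on $I_j$. The candidates have the following profiles.

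* *Perturbed:* $\eta_t+\sum_j\epsilon_j\Lambda_j$, with each $\epsilon_j\in\{0\}\cup\{\pm2^{-i}:0\le i\le\log_2d\}$.
* *Trimmed:* $\chi(T^{1/2}(r-t))\eta_t(r)$.

**Thresholds $t<t_0$.** Here $L\le2$. Fix a radial Schwartz function $K$ on $\mathbb R^L$ whose Fourier transform is $1$ on the unit ball. Set $B=4\sqrt{\log(1/t)}$, $K_B(y)=B^LK(By)$, and

$$h_0(y)=-\frac{t^2y}{\|y\|^2\vee t^2},\qquad h_1(y)=-\frac{t^2y}{1+\|y\|^2},\qquad h_2=K_B*h_0,$$

all three being zero if $t=0$. The rule (3) is $y+h_0(y)$. The candidates are $y+h_1(y)$ and $y+h_2(y)$, and the smooth part is $y+h_1(y)$.

In both cases the smooth part acts on all blocks. A candidate acts as described on complete blocks and uses $\eta_t$ on a short last block. Its *roughness* is the statistic

$$N(\delta)=\|\delta(x)-\delta^\circ(x)\|^2+\|\nabla\delta(x)-\nabla\delta^\circ(x)\|^2+M(\delta).\tag{6}$$

Matrices and tensors carry the Frobenius norm. The count $M(\delta)$ is the number of *transition blocks*, those with $t+\omega\le S_b\le t+2\omega$; we set it to zero if $t<t_0$.

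List the candidates as $\delta_1,\delta_2,\dots$, and let $\hat w$ minimize, over probability vectors $w$,

$$\frac12\Big\|\sum_kw_k\delta_k-x\Big\|^2+\sum_kw_k\Big\{\frac12\|\delta_k-x\|^2+2\operatorname{div}\delta_k+AT\sqrt{N(\delta_k)}\Big\}.\tag{7}$$

The *MixBlock* estimator is $\tilde\theta=\sum_k\hat w_k\delta_k$. For $d<d_0$ we take $\tilde\theta=x$.

### 2.2. Oracle inequalities

**Theorem 1.** *There are absolute constants $C,c>0$ with the following properties.*

(a) *For all $d\ge3$ and $\theta\in\mathbb R^d$,*

$$R(\tilde\theta,\theta)\le\inf_{1\le L\le d,\ \lambda\ge(L-2)_+}R(\hat\theta(\lambda,L),\theta)+\frac{C(\log d)^2}{d\log\log d}.\tag{8}$$

(b) *For all large $d$ there is a prior $\Pi_d$ on $\mathbb R^d$ such that every estimator satisfies*

$$\int\{R(\hat\theta,\theta)-R_{block.oracle}(\theta)\}\,\Pi_d(d\theta)\ge\frac{c(\log d)^2}{d\log\log d}.\tag{9}$$

The two parts give (2). Part (a) allows all block sizes up to $d$. The choice $L=d$, $\lambda=d-2$ is the positive-part James–Stein estimator, whose risk is at most $\|\theta\|^2/(\|\theta\|^2+d)+2/d$. Hence the linear oracle inequality of Cai and Zhou also holds with the new remainder.

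The next result shows that a change of estimator is necessary.

**Theorem 2.** (a) *For all $d\ge2$ and $\theta\in\mathbb R^d$,*
$$R(\hat\theta^S,\theta)\le R_{block.oracle}(\theta)+C(d^{-1}\log d)^{1/2}.$$

(b) *As $d\to\infty$,*
$$\sup_{\theta\in\mathbb R^d}\{R(\hat\theta^*,\theta)-R_{block.oracle}(\theta)\}=(1+o(1))\,d^{-1/2}\log_2^{3/2}d.$$

## 3. The MixBlock procedure for wavelet regression

Let $\phi,\psi$ be compactly supported $C^1$ father and mother wavelets with $\int\phi=1$. We use the periodized orthonormal basis with primary level $j_0$. Let $n=2^J$ and $\sigma_n=\sigma n^{-1/2}$.

1. Take the discrete wavelet transform of $(n^{-1/2}y_i)$. This gives father coefficients and vectors $Y_j\in\mathbb R^{2^j}$, $j_0\le j<J$.
2. Keep the father coefficients and replace each $Y_j$ by $\sigma_n\tilde\theta(Y_j/\sigma_n)$.
3. Let $\tilde f$ be the wavelet series with these coefficients.

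Using $\hat\theta^*$ in step 2 gives the SureBlock estimator $\hat f^*$. Using (3), with fixed parameters $(\lambda_j,L_j)$ in the range of (5), gives $\hat f_{\underline L,\underline\lambda}$.

The transformed observations are independent and normal with variance $\sigma_n^2$. Their means are the wavelet coefficients of

$$P_nf=\sum_{k=1}^nn^{-1/2}f(k/n)\phi_{J,k}.$$

For all these estimators, $\|\hat f-P_nf\|_2^2$ is the average squared error of the inverse transform at the design points.

## 4. Implementation

There are $O(d^3)$ pairs $(L,t)$, and each has $\exp\{O(T\log T)\}=d^{o(1)}$ candidates. Thus (7) is a convex quadratic program in $d^{3+o(1)}$ variables; we take $d_0$ so large that there are at most $d^4$. The constants have not been optimized, and we make no claim about numerical performance at moderate sample sizes.

## 5. Theoretical properties

Define the regret at $f$ by

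$$\operatorname{Reg}_n(\hat f,f)=E\|\hat f-P_nf\|_2^2-\inf_{\underline L,\underline\lambda}E\|\hat f_{\underline L,\underline\lambda}-P_nf\|_2^2.$$

**Theorem 3.** *With suprema over all functions $f$, as $n\to\infty$,*

$$\sup_f\operatorname{Reg}_n(\tilde f,f)\asymp\inf_{\hat f}\sup_f\operatorname{Reg}_n(\hat f,f)\asymp\frac{\sigma^2(\log n)^3}{n\log\log n}.$$

The Besov body $B^\alpha_{p,q}(M)$ consists of the functions whose father coefficients $\xi$ and wavelet coefficients $\theta_j$ satisfy

$$\|\xi\|_p+\Big(\sum_{j\ge j_0}\big(2^{j(\alpha+1/2-1/p)}\|\theta_j\|_p\big)^q\Big)^{1/q}\le M.$$

For $\alpha>1/p$ the wavelet series converges uniformly and defines the point values in (1). The minimax block thresholding risk is

$$R_T^*(B^\alpha_{p,q}(M))=\inf_{\underline L,\underline\lambda}\sup_{f\in B^\alpha_{p,q}(M)}E\|\hat f_{\underline L,\underline\lambda}-f\|_2^2.$$

**Theorem 4.** *Let $0<p,q\le\infty$, $M>0$ and $\alpha>1/p$. For some $c=c(\alpha,p)>0$,*

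$$\sup_{f\in B^\alpha_{p,q}(M)}E\|\tilde f-f\|_2^2\le R_T^*(B^\alpha_{p,q}(M))\,(1+O(n^{-c})).\tag{10}$$

*If $p\ge1$, the same holds for SureBlock.*

Cai and Zhou obtain the factor $1+o(1)$ for $p,q\ge1$ under the conditions $\alpha>4(1/p-1/2)_++1/2$ and $(2\alpha^2-1/6)/(1+2\alpha)>1/p$. For $p=1,2,\infty$, their lower limits on $\alpha$ are $5/2$, about $0.88$, and $1/2$. Ours are $1$, $1/2$ and $0$. Below $\alpha=1/p$, the Besov norm no longer controls point values.

## 6. Proofs

Throughout, $d$ is large, and $C,c$ denote positive constants that may change from line to line. In Sections 6.1–6.4 they do not depend on $d,L,t$ or $\theta$.

### 6.1. Notation and preparatory results

For a Lipschitz map $h:\mathbb R^d\to\mathbb R^d$, put

$$Z(h)=\langle z,h(x)\rangle-\operatorname{div}h(x),\qquad V(h)=\|h(x)\|^2+\|\nabla h(x)\|^2.$$

The first lemma comes from the finite-dimensional case of Ramer's (1974) change of variables formula.

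**Lemma 1.** *Suppose $h$ is $\Gamma$-Lipschitz, $1\le\Gamma\le d$, and $\|h\|\le d^3$. With probability at least $1-d^{-50}$,*
$$Z(h)\le CT\sqrt{V(h)}+C\Gamma T^2.$$

*Proof.* For $0<s\le1/(2\Gamma)$, the map $z\mapsto z-sh(\theta+z)$ is a bi-Lipschitz bijection. Therefore

$$E\big[e^{s\langle z,h\rangle-s^2\|h\|^2/2}\det(I-s\nabla h)\big]=1.$$

The logarithmic series gives $\log\det(I-H)\ge-\operatorname{tr}H-\|H\|^2$ when $\|H\|_{op}\le1/2$. Hence $Ee^{sZ-s^2V}\le1$. With probability at least $1-d^{-50}$ we thus have $Z\le sV+51T^2/s$ for all $s=2^{-i}/\Gamma$, $1\le i\le d$. Since $V\le2d^6$, optimizing over $i$ proves the claim. ∎

The next lemma compares rules built on different partitions.

**Lemma 2.** *Let $\delta,\delta'$ be candidates and let $h$ be the difference of their smooth parts. With probability at least $1-Cd^{-50}$,*
$$\|\nabla h\|^2\le C\{\|h\|^2+M(\delta)+M(\delta')+T^2\}.$$

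*Proof.* On a block of length $\ell$, write a smooth part as $v(y)=k(\|y\|^2)y$, and let $r=\|y\|$. Suppose $t\ge t_0$. On the support of $v$ we have $\sqrt\ell\le Cr$. Also $|k^{(j)}(r^2)|\le Cr^{-j-1}$ for $1\le j\le4$, and for $j=0$ as well on the transition region.

Up to permutations of indices, $\nabla^iv$ is a bounded linear combination of the tensors $k^{(a+e-1)}y^{\otimes a}\otimes I^{\otimes e}$ with $a+2e=i+1$. Each has norm at most $C|k^{(a+e-1)}|r^{a+e}$. Thus

$$\|\nabla^2v\|\le C\ \text{ everywhere},\qquad\sum_{i=0}^4\|\nabla^iv\|\le C\ \text{ on the transition region}.\tag{11}$$

The first bound is immediate when $t<t_0$. It follows that $\|\nabla h\|$ is a $C$-Lipschitz function of $x$. So is $\|h\|$, since the profiles of the smooth parts are $C$-Lipschitz.

Off the transition region, a coordinate of $v$ is locally either $0$ or $y_i-t^2y_i/Q(y)$, where $Q=\|y\|^2$ or $1+\|y\|^2$. In the first case put $Q=1$. In all cases $\|\nabla Q\|+\|\nabla^2Q\|\le CQ$. If $u$ is a difference of two such functions, with denominators $Q_1,Q_2$, then $Q_1Q_2u$ is a polynomial of degree at most three. Leibniz's rule applied to $\nabla^4(Q_1Q_2u)=0$ gives

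$$\|\nabla^4u\|\le C\sum_{i\le3}\|\nabla^iu\|.$$

At a given $x$, separate from $h$ the terms coming from transition blocks of either partition. Apply (11) to those terms, and the last inequality to each coordinate of what remains. With $M=M(\delta)+M(\delta')$, this yields

$$\|\nabla^4h\|^2\le C\sum_{i\le3}\|\nabla^ih\|^2+CM.$$

If $h_{[m]}$ is the Hermite component of $h(\theta+z)$ of degree $m$, then
$$E\|\nabla^ih\|^2=\sum_mm(m-1)\cdots(m-i+1)E\|h_{[m]}\|^2.$$
Hence $\sum_{i\le3}E\|\nabla^ih\|^2\le\varepsilon E\|\nabla^4h\|^2+C_\varepsilon E\|h\|^2$ for every $\varepsilon>0$. Taking $\varepsilon$ small gives

$$E\|\nabla h\|^2\le C(E\|h\|^2+EM).$$

By Gaussian concentration, $\|\nabla h\|\le(E\|\nabla h\|^2)^{1/2}+CT$ and $(E\|h\|^2)^{1/2}\le\|h\|+CT$ with the required probability. Each of the two counts is a sum of independent indicators, so Chernoff's bound likewise gives $EM\le2M+CT^2$. ∎

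**Proposition 1.** *If $A$ is large enough, every candidate $\delta$ satisfies*
$$E\|\tilde\theta-\theta\|^2\le E\|\delta-\theta\|^2+2AT\sqrt{EN(\delta)}+CT^3.$$

*Proof.* Put $H_k=\delta_k-\delta$. As in Bellec (2018), the derivative of (7) at $\hat w$ toward the vertex $\delta$ is nonnegative. Rearranging this inequality gives

$$\|\tilde\theta-\theta\|^2-\|\delta-\theta\|^2\le\sum_k\hat w_k\Big\{2Z(H_k)-\tfrac12\|H_k\|^2-AT\sqrt{N(\delta_k)}+AT\sqrt{N(\delta)}\Big\}.$$

All candidates are $CT$-Lipschitz and within $d^2$ of $x$. By (6) and Lemmas 1 and 2, outside an event of probability $Cd^{-46}$ we have, for all $k$,

$$2Z(H_k)\le CT\big\{\|H_k\|+\sqrt{N(\delta_k)}+\sqrt{N(\delta)}\big\}+CT^3.$$

For $A\ge C$, each term in braces in the first display is then at most $2AT\sqrt{N(\delta)}+CT^3$. The exceptional event contributes $O(1)$, because the loss is at most $2\|z\|^2+2d^4$. ∎

We next describe the risk of a profile. Fix $\theta$ and $L$, and let $g$ be the sum of the densities of $S_b$ over the complete blocks. In polar coordinates,

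$$g(r)=r^{L-1}e^{-r^2/2}G(r),\qquad G(r)=\int e^{r\xi}\,m(d\xi).$$

Here $m$ is a finite symmetric measure, namely a weighted sum of the laws of $\langle\theta_b,U\rangle$ for $U$ uniform on the unit sphere. Put $\mu=G'/G$. The same computation shows that the risk of a profile $\eta$, summed over the complete blocks, is

$$\int_0^\infty(\eta-\mu)^2g+\text{a term not depending on }\eta.\tag{12}$$

The function $G$ is even and log-convex, so $\mu$ is nonnegative and nondecreasing on $(0,\infty)$. The function

$$\frac{G'(r)}r=\int\frac{|\xi|}2\int_{-|\xi|}^{|\xi|}e^{rv}\,dv\,m(d\xi)$$

is also log-convex, or identically zero.

**Lemma 3.** *Let $t\ge t_0$ and $t^2\ge L-2$. If $g\ge1$ somewhere on $[t-5\omega,t+5\omega]$, then $|g'/g|\le CT$ throughout this interval.*

*Proof.* On $[t/2,\infty)$ we have $(\log g)''\ge-C_1$, where we may take $C_1\ge4$. Let $r$ lie in the stated interval, and suppose $a=g'(r)/g(r)$ satisfies $|a|\ge1$. Since $a\ge-r$, the segment from $r$ to $r+a/C_1$ stays in $[t/2,\infty)$. On its farther half, $g\ge g(r)e^{ca^2}$.

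As $\int g\le d$, it follows that $a^2\le C\{1+\log_+(d/g(r))\}$. Thus $\{1+\log_+(d/g)\}^{1/2}$ is $C$-Lipschitz on the interval. It is at most $CT$ at one point, hence everywhere. ∎

### 6.2. Proof of Theorem 1(a)

We first reduce to the grid of thresholds. Since $\hat\theta(0,1)=x$, only rules of total risk at most $d$ matter. As $|\partial\eta_t/\partial t|\le2$, rounding $t$ by $1/d$ changes their total risk by $O(1)$.

Suppose instead that $t$ exceeds the largest grid point. Let $t_i=\sqrt{(L-2)_+}+d+i$ for $1\le i\le d$. By (4),

$$U_\ell(t_i^2,S_b^2)-U_\ell(t^2,S_b^2)\le4I(t_i^2<S_b^2\le t_i^2+4).$$

These $d$ intervals are disjoint, so for some $i$ the total risk at $t_i$ exceeds that at $t$ by at most $4$.

Now fix $\theta$ and a grid pair $(L,t)$, and write

$$D(\delta)=E\|\delta-\theta\|^2-E\|\hat\theta(t^2,L)-\theta\|^2.$$

By Proposition 1, it suffices to find a candidate whose *cost* $D(\delta)+2AT\sqrt{EN(\delta)}$ is at most $CT^4/\log T$. A short last block contributes nothing to $D$ and at most $C$ to $N$.

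#### Case I: $t\ge t_0$

Write $\eta=\eta_t$, $W=[t-4\omega,t+4\omega]$ and $\tau=t-(L-1)/t$; note that $\tau\ge-C$. Throughout this case we regard $g,\mu,\eta$ as functions of $u=r-t$. Then $u_+\le\eta\le2u_+\le1/2$ on $W$, and

$$g'/g=\mu-\tau+O(1)\quad\text{on }W.\tag{13}$$

If $\mu(0)\le1$, then $G$ varies by a bounded factor on the interval $W\cap\{\mu\le1\}$. On that interval, therefore,

$$g\asymp g(0)e^{-\tau u},\qquad\mu\asymp\bar\mu\ \text{ for a log-convex (or zero) function }\bar\mu.\tag{14}$$

If $\delta-\delta^\circ$ has profile $\zeta$, then $(L-1)/r^2\le C$ on its support, so

$$EN(\delta)\le C\int(\zeta^2+\zeta'^2)g+\int_\omega^{2\omega}g+C.$$

If $g<1$ on $W$, the unperturbed rule has cost at most $CT$. We may thus assume the conclusion of Lemma 3. Define

$$\Xi(e)=|e|\wedge e^2,\qquad\mathcal S=\int_W\Xi(\mu-\eta)g.$$

We shall use the inequality $\Xi(e+e')\le4\{\Xi(e)+\Xi(e')\}$.

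**Step 1: the corner keeps $\eta$ away from $\mu$.** We claim that

$$\int_W\{\eta^2+\Xi(\mu)\}g\le C\mathcal S.\tag{15}$$

It suffices to treat $\eta^2$. Where $\mu\ge1$, we have $\eta^2\le\Xi(\mu-\eta)$. Put $a=\max(\tau,1/\omega)$. By (14), the rest of $\int_W\eta^2g$ is at most $Cg(0)a^{-3}$. By (13), $g\ge cg(0)$ on $[0,4/a]$. So it is enough to prove

$$\int_0^{4/a}\Xi(\mu-\eta)\,du\ge ca^{-3}.$$

Suppose this integral is at most $\varepsilon^3a^{-3}$, with $\varepsilon<1/2$. Each of $[0,\varepsilon/a]$, $[1/a,2/a]$ and $[3/a,4/a]$ then contains a point where $|\mu-\eta|\le\varepsilon/a$. By monotonicity,

$$\mu(0)\le3\varepsilon/a,\qquad\mu(2/a)\ge1/(2a),\qquad\mu(3/a)\le9/a\le1.$$

But (14) gives $\mu(2/a)\le C\mu(0)^{1/3}\mu(3/a)^{2/3}\le C\varepsilon^{1/3}/a$. This is impossible for small $\varepsilon$, and (15) follows.

As a consequence, if $q\ge1/\omega$ and $g'/g\ge-Cq$ on $W$, then

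$$\int_{-2/q}^{4\omega}g\le C\int_{1/q}^{4\omega}g\le Cq^2\mathcal S.\tag{16}$$

The first inequality follows by translating $[-2/q,1/q]$ by $3/q$. By Lemma 3 we may always take $q=T$.

**Step 2: a large gap pays for the penalty.** Let

$$m_j=\int_{I_j}g,\qquad e_j=\frac{\int\Lambda_j(\mu-\eta)g}{\int\Lambda_jg},\qquad\mathcal S'=\sum_j\Xi(e_j)m_j.$$

Lemma 3 gives $m_{j\pm1}\asymp m_j\asymp\int\Lambda_jg$, with constants not depending on $\kappa$. Each $e_j$ is a value of $\mu-\eta$ on $I_j$. Since $\mu$ is monotone, on $I_j\cap W$ we have

$$|\mu-\eta|\le|e_{j-1}|+|e_{j+1}|+4\kappa T^{-1}I(u\ge-2/T).$$

Thus $\mathcal S\le C\mathcal S'+C\kappa^2\mathcal S$ by (16). Fix $\kappa$ so small that $\mathcal S\le C\mathcal S'$.

Choose $\epsilon_j$ with the sign of $e_j$ and the largest permitted modulus not exceeding $|e_j|$. Then

$$\epsilon_j^2\le\Xi(e_j),\qquad\epsilon_je_j\ge\Xi(e_j)/2-4d^{-2}.$$

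By (12) and (16), this perturbed candidate satisfies

$$D\le-\sum_j\epsilon_je_j\int\Lambda_jg\le-c\mathcal S'+C,\qquad EN\le CT^2\mathcal S'+C.$$

Its cost is at most $-c\mathcal S'+CT^2\sqrt{\mathcal S'}+CT$. This is at most $CT$ when $\mathcal S'$ exceeds a large multiple of $T^4$. From now on we may assume $\mathcal S\le CT^4$.

**Step 3: a small gap permits trimming.** If $\tau\le T^{1/2}$, then (16) holds with $q=T^{1/2}$. The unperturbed rule has $EN\le CT^5$, so its cost is at most $CT^{7/2}$.

Let $\tau>T^{1/2}$, put $u_1=T^{-1/2}$, and use the trimmed candidate. By (15),

$$EN\le C\int_{u_1}^{2\omega}g+C\le CT^5.$$

By (12) and (13),

$$D\le2\int_0^{2u_1}\eta\mu g-\int_0^{u_1}\eta^2g\le2\int_0^{2u_1}\eta\mu g-cg(0)\tau^{-3}.\tag{17}$$

Where $\mu>T^{-1/4}$, we have $\eta\mu\le4T^{-1/4}\Xi(\mu)$. This part of the integral is at most $CT^{-1/4}\mathcal S$.

Let $\mathcal J$ be the rest of $[0,2u_1]$, and suppose it is nonempty. Let $w_*$ be the maximum of $\mu^2g$ on $\mathcal J$, attained at $u_*$. By (14),

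$$\int_{\mathcal J}\eta\mu g\le C\sqrt{w_*g(0)}\int_0^\infty ue^{-\tau u/2}du\le C\sqrt{w_*g(0)}\,\tau^{-2}.$$

Completing the square in (17) gives $D\le CT^{-1/4}\mathcal S+Cw_*/\tau$.

It remains to bound $w_*$. Consider the two intervals of length $(\log T)/(2\tau)$ adjacent to $u_*$. Throughout one of them, the log-convex function $\bar\mu^2e^{-\tau u}$ is at least its value at $u_*$. At points of that interval where $\mu\le1$, (14) gives $\Xi(\mu)g\ge cw_*$. Points where $\mu>1$ lie to the right of $u_*$, and there (13) gives

$$\Xi(\mu)g\ge g\ge cT^{-1/2}g(u_*)\ge cw_*.$$

Hence $w_*(\log T)/\tau\le C\mathcal S$ by (15). Therefore $D\le CT^4/\log T$, which settles Case I.

#### Case II: $t<t_0$

For $t=0$ the rule is itself a candidate, with $N=0$. Let $t>0$. The idea, familiar from kernel empirical Bayes methods [Zhang (2005)], is that high frequencies have almost no effect on Gaussian expectations. Constants in the estimates below do not depend on $t_0$.

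The risk of $y+h(y)$ on a block is $L+E(\|h\|^2+2\operatorname{div}h)$. Put

$$F=G(t),\qquad Y=\int_0^\infty(1+r^2)^{-L}g.$$

Since $G$ is nondecreasing, $g\le Fr^{L-1}$ on $[0,t]$ and $g\ge Fr^{L-1}e^{-r^2/2}$ on $[t,\infty)$.

Suppose first that $Y>4F$. For $L=1$, write $r^{-2}=(1+r^2)^{-1}+r^{-2}(1+r^2)^{-1}$ and use $(1+r^2)^{-1}e^{-r^2/2}\ge1-3r^2/2$ on $[t,1]$. This gives

$$\sum_bE\operatorname{div}h_0=-\int_0^tg+t^2\int_t^\infty\frac g{r^2}\ge-tF+t^2\Big(Y-tF+\frac Ft-\frac{5F}2\Big)\ge0.$$

The identity is then a candidate with $D\le0$ and $N=0$. For $L=2$, we have $\|h_1\|\le\|h_0\|$ and

$$\sum_bE\operatorname{div}h_1=-2t^2Y\le-t^2F\le\sum_bE\operatorname{div}h_0.$$

So $y+h_1(y)$ has cost at most $CT$.

Now suppose $Y\le4F$. Then $G(1)\le CY\le CF$, and therefore

$$g\le CFr^{L-1}\text{ on }[0,1],\qquad g\ge cFr^{L-1}\text{ on }[t,1],\qquad\int_1^\infty r^{-4}g\le CF.\tag{18}$$

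We use the candidate $y+h_2(y)$. For small $t_0$ we have $1\le B\le1/(2t)$. With $r=\|y\|$, we claim

$$\|h_2\|\le Ct^2B,\qquad\|\nabla h_2\|\le\frac{Ct^2B^2}{(1+Br)^2},\qquad\|h_2-h_0\|\le\frac{Ct^2}{B^2r^3}\ \text{ for }r\ge\frac1B.\tag{19}$$

Indeed, $h_0(y)=t^2Bh_*(By)$, where $h_*(v)=-v/(\|v\|^2\vee B^2t^2)$. Split $h_*$ with a smooth radial cutoff equal to $1$ for $\|v\|\le1/2$ and to $0$ for $\|v\|\ge1$. The inner piece is odd and bounded by $1/\|v\|$, so its convolution with $K$ is a Schwartz function, uniformly in $t$. The outer piece is a fixed smooth function with $j$th derivatives $O(\|v\|^{-j-1})$. Since $K$ has integral one and vanishing first moments, convolution changes it by $O(\|v\|^{-3})$. Rescaling gives (19).

Put $I_t=\int_t^{1/B}r^{L-3}dr$. From (18) and (19),

$$\sum_bE(\|h_2\|^2-\|h_0\|^2)\le t^4F(-cI_t+CB^{2-L}).$$

Let $\varphi$ be the standard normal density. The Fourier transform of $K_B*\varphi-\varphi$ vanishes on the ball of radius $B$. Its derivatives of order at most four have $L^1$ norm at most $Ce^{-B^2/4}=Ct^4$. Hence

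$$|K_B*\varphi-\varphi|\le Ct^4(1+r^2)^{-L}.$$

Also $|\operatorname{div}h_0|\le C(1+r^2)^{-L}$. On $\mathbb R^L$, the convolution of $(1+r^2)^{-L}$ with itself is at most a constant multiple of $(1+r^2)^{-L}$. Thus

$$\sum_b|E\operatorname{div}(h_2-h_0)|\le Ct^4\sum_b(1+\|\theta_b\|^2)^{-L}\le Ct^4Y\le Ct^4F.$$

Finally, $\|h_2-h_1\|\le Ct^2r^{-3}$ for $r\ge1$, and $h_1$ satisfies the first two bounds in (19). So (18) gives $EN\le Ct^4FB^{4-L}+C$.

Now $I_t=1/t-B$ if $L=1$, and $I_t=\log(1/(Bt))$ if $L=2$. In both cases $I_t/B^{2-L}\to\infty$ and $B^{4-L}=O(I_t)$ as $t\to0$. We can therefore fix $t_0$ so small that

$$D\le-ct^4FI_t\le-c\,EN+C.$$

The cost is then at most $CT^2$. This proves (8). ∎

### 6.3. Proof of Theorem 1(b)

We construct a signal that can be exploited when the block size is known but is hard to locate otherwise. The estimator's side of the argument is a truncated second moment calculation, as in Ingster (1997).

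**The prior.** Let $m=\lfloor\sqrt d/2\rfloor$ and $k=\lfloor d^{1/8}\rfloor$. Fix a small $\varepsilon>0$; constants $C$ below do not depend on it. Let $s\sim T$ be the large solution of $m\varphi(s)=\varepsilon s^7/\log s$. Put

$$\nu=\frac s2\Big(1+\frac1{\log s}\Big),\qquad e_\nu(u)=e^{\nu u-\nu^2/2},\qquad\pi=\frac3{s^2e_\nu(s)},\qquad v=s+\frac{10\log s}s.$$

Draw $L$ uniformly from $\{m+1,\dots,m+k\}$. Call the blocks numbered $1,4,\dots,3m-2$ *eligible*, and make each of them *active* independently with probability $\pi$. With $\xi_L=\nu\sqrt{2/L}$, draw $\theta_b\sim N(0,\xi_L(1-\xi_L)^{-1}I_L)$ independently on the active blocks. Set $\theta=0$ elsewhere.

Write $E$ for expectation under this prior and $E_0$ for expectation at $\theta=0$. The prior $\Pi_d$ is the equal mixture of this prior and the point mass at zero.

Let $u_b=(S_b^2-L)/\sqrt{2L}$. The likelihood ratio of an active block to a zero block is

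$$Q_b=(1-\xi_L)^{L/2}e^{\xi_LS_b^2/2}=(1+o(1))e_\nu(u_b),$$

with a deterministic $o(1)$. By Stirling's formula, the null density of $u_b$ is $(1+o(1))\varphi(u)$ uniformly on $|u|\le s^2$. Its density on an active block is therefore $(1+o(1))\varphi(u-\nu)$ on that range. Under both laws, chi-square tail bounds show that $|u_b|>s^2$ contributes less than any power of $1/d$ to each fixed moment.

Put $\bar Q_b=Q_bI(u_b\le v)$ and $w(u)=m\pi^2e_\nu(u)^2\varphi(u)$. Then $w(s)=9\varepsilon s^3/\log s$ and $(\log w)'=2\nu-u$. This derivative is at least $s/(2\log s)$ for $u\le v$, and $w(v)\le e^{10}w(s)$. Moreover $m\varphi(v)\le s^{-3}$ and $\pi e_\nu(v)=3e^5s^3$. Integrating $w$, and using Mills' ratio, we get for eligible blocks

$$m\pi^2E_0\bar Q_b^2\le C\varepsilon s^2,\qquad mP(u_b>v\mid L)\le C/s.\tag{20}$$

**The gain of the oracle.** Use (3) with the true $L$ and $\lambda=L+s\sqrt{2L}$. Given that a block is active, the conditional mean of $\theta_b$ is $\xi_Lx_b$. Hence

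$$2E\langle\theta,\hat\theta(\lambda,L)\rangle=4m\pi\nu\,E[(u_b-s)_+\mid\text{active}]=(24+o(1))\frac{m\varphi(s)}{s^3}.$$

Also $\|\hat\theta_b\|^2\le2(u_b-s)_+^2$. There are at most $5m$ blocks. Each zero block, including a short one, contributes at most $(4+o(1))\varphi(s)/s^3$ to $E\|\hat\theta(\lambda,L)\|^2$. The active blocks contribute $O(m\varphi(s)/s^5)$ in total. So for large $d$,

$$E\{dR_{block.oracle}(\theta)\}\le E\|\theta\|^2-3\varepsilon s^4/\log s.\tag{21}$$

**The gain of any estimator.** Let $\bar\theta_L=E(\theta\mid x,L)$. On an eligible block it equals $\xi_Lx_b\,\pi Q_b/(1-\pi+\pi Q_b)$. Let $\mathcal G_L$ be the event that $u_b\le v$ on all eligible blocks, and put

$$V_L=\bar\theta_L\,I(\mathcal G_L)\prod_{b\text{ eligible}}(1-\pi+\pi Q_b),\qquad\bar V=\frac1k\sum_LV_L.$$

Let $\hat\theta$ have finite Bayes risk. Splitting according to $\mathcal G_L$ gives

$$\begin{aligned}E\|\theta\|^2-E\|\hat\theta-\theta\|^2&=E\{2\langle\bar\theta_L,\hat\theta\rangle-\|\hat\theta\|^2\}\\&\le2E_0\langle\bar V,\hat\theta\rangle+E\|\bar\theta_L\|^2I(\mathcal G_L^c)\\&\le E_0\|\hat\theta\|^2+E_0\|\bar V\|^2+E\|\bar\theta_L\|^2I(\mathcal G_L^c).\end{aligned}\tag{22}$$

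The oracle risk at zero vanishes. By (21) and (22), the bound (9) follows once the last two terms of (22) are shown to be $O(s^3)$.

We have $\xi_L^2S_b^2\le Cs^2$ when $u_b\le s^2$. Given $L$, the blocks are independent, so (20) bounds the last term by

$$\sum_bE\|\bar\theta_{L,b}\|^2I(u_b>v)+P(\mathcal G_L^c)\sum_bE\|\bar\theta_{L,b}\|^2I(u_b\le v)\le Cs+Cs^3.$$

For the other term, fix $L$ and $L'$. An eligible block of either partition meets at most one eligible block of the other. The overlapping pairs and the unpaired eligible blocks thus occupy disjoint sets of coordinates. Put

$$H=\pi^2\sum_{\text{pairs }(b,b')}E_0\bar Q_b\bar Q_{b'}.$$

Expand $\langle V_L,V_{L'}\rangle$ as a sum over pairs and factor the expectation. The selected pair contributes at most $Cs^2\pi^2E_0\bar Q_b\bar Q_{b'}$. Every other pair contributes at most $1+\pi^2E_0\bar Q_b\bar Q_{b'}$, and every unpaired block at most $1$. Therefore

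$$E_0\langle V_L,V_{L'}\rangle\le Cs^2He^H.\tag{23}$$

By (20) and Cauchy–Schwarz, each term of $H$ is at most $C\varepsilon s^2/m$. For small $\varepsilon$, the terms with $L=L'$ thus contribute at most $Ck^{-1}s^4e^{C\varepsilon s^2}=o(1)$ to $E_0\|\bar V\|^2$.

Let $L\ne L'$. For a pair, put $\rho=|b\cap b'|/\sqrt{LL'}$. The chi-square moment generating function gives

$$\log E_0e^{v(u_b+u_{b'})/2}=v^2(1+\rho)/4+O(v^3/\sqrt m).$$

Since $\nu\ge v/2$, we have $\bar Q_b\le Ce_\nu(v)e^{v(u_b-v)/2}$. It follows that

$$\pi^2E_0\bar Q_b\bar Q_{b'}\le Cm^{-1}w(v)e^{-v^2(1-\rho)/4}.$$

Set $\Delta=16s^{-2}\log s$. If the left endpoints of $b$ and $b'$ differ by more than $\Delta m$, then $\rho\le1-\Delta+k/m$. All such pairs together contribute at most $C/s$ to $H$.

To count the other pairs, note that $a=\gcd(L,L')\le k$. As $j$ runs through $L'$ consecutive integers, $jL$ takes each multiple of $a$ modulo $L'$ exactly $a$ times. Since $3m\le3L'$, at most $3(2\Delta m+k)\le9\Delta m$ pairs remain. Hence $H\le C\varepsilon\log s+C/s$. For small $\varepsilon$, (23) is $O(s^3)$, as required. ∎

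### 6.4. Proof of Theorem 2

**Part (a).** We first show that the restriction $\lambda\le2L\log d$ raises the total oracle risk by at most $C\sqrt d$. On a block of length $\ell$, the law of $S_b^2$ is a mixture of the $\chi^2_k$ laws with $k=\ell,\ell+2,\dots$. Let $q_k$ be the $\chi_k^2$ density. By (4),

$$\frac{d}{d\lambda}EU_\ell(\lambda,\chi_k^2)=q_k(\lambda)\Big\{\frac{2(\lambda-\ell+2)}\lambda\int_0^\infty(1+y/\lambda)^{k/2-2}e^{-y/2}dy-4\Big\}.$$

Let $\lambda\ge2\ell$ and $w(y)=(1+y/\lambda)^{\ell/2}e^{-y/2}$. Then $-w'\ge w/4$, so $\int yw\le4\int w$, and

$$2=\int_0^\infty\Big(1-\frac\ell{\lambda+y}\Big)w\le\Big(1-\frac\ell\lambda+\frac{4\ell}{\lambda^2}\Big)\int_0^\infty w\le\frac{\lambda-\ell+2}\lambda\int_0^\infty w.$$

The derivative is therefore nonnegative for $k\ge\ell+4$. It is always at least $-4q_k(\lambda)$. So raising $\lambda$ beyond $2L\log d$ saves at most $4P(\chi^2_{L+2}>2L\log d)\le Cd^{-1/2}$ per block.

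With probability at least $1-d^{-9}$, all $x_i^2\ge d^{-20}$. On this event SURE, as a function of $\lambda$, has only downward jumps and has derivative at most $4d^{21}$. Round the selected threshold up to a multiple of $d^{-25}$, and call the resulting estimator $\delta$. This raises SURE by at most $1$ and moves the estimate by at most $2d^{-12}$.

Let $\delta'$ be the best fixed rule in the restricted range. Put $a=\|\delta-\theta\|$ and $a'=\|\delta'-\theta\|$. The rules (3) are $2$-Lipschitz, and there are at most $d^{27}$ rounded rules. By Lemma 1, with probability at least $1-2d^{-9}$,

$$a^2\le a'^2+1+2Z(\delta-\delta')\le a'^2+CT(a+a'+\sqrt d).$$

Hence $a^2\le a'^2+CT(a'+\sqrt d)$. The loss of $\hat\theta^S$ never exceeds $2\|z\|^2+8d\log d$, and $Ea'^2\le d$. Taking expectations proves (a).

**Part (b).** For the garrote, (4) is at most $x_i^2-1+4I(x_i^2>2\log d)$. Also
$$P(x_i^2>2\log d)\le1/d+C\theta_i^2/T^2.$$
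This is trivial for $|\theta_i|\ge T/2$ and follows from Taylor's formula otherwise. With $v=\|\theta\|^2$, we obtain

$$E\|\hat\theta(2\log d,1)-\theta\|^2\le(1+C/T^2)v+C.\tag{24}$$

Fix $\varepsilon\in(0,1)$. The loss of $\hat\theta^*$ is at most that of $\hat\theta^S$, plus that of the garrote on the event that it is used. If $v\le(1+\varepsilon)d\gamma_d$, bound the second term by (24). If $v>(1+\varepsilon)d\gamma_d$, Bernstein's inequality shows that the garrote is used with probability at most $\exp\{-c_\varepsilon v^2/(d+v)\}$. Its loss is then at most $C(d+v)$, so it contributes $o(1)$. Since $T\sqrt d=o(d\gamma_d)$, part (a) gives the upper bound.

If $v\le(1-\varepsilon)d\gamma_d$, the garrote is used with probability at least $1-\exp\{-c_\varepsilon(\log d)^3\}$. In particular, (24) yields

$$E\|\hat\theta^*-\theta\|^2\le2\|\theta\|^2+C\qquad\text{if }\|\theta\|^2\le d\gamma_d/2.\tag{25}$$

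For the lower bound, let the first $k=\lfloor(1-\varepsilon)d\gamma_d/T\rfloor$ coordinates equal $T^{1/2}$, and let the others vanish. SureBlock sets each of these $k$ coordinates to zero with probability $1-o(1)$. Its total risk is thus at least $(1-\varepsilon-o(1))d\gamma_d$.

In contrast, take $L=\lfloor\sqrt d\rfloor$ and $\lambda=2L$. Each block has risk at most $CL$ by (4), and the zero blocks contribute $o(1)$ together. The total oracle risk is at most $C(k+L)=o(d\gamma_d)$. Letting $\varepsilon\to0$ proves (b). ∎

### 6.5. Proof of Theorem 3

The regret is additive over levels, so summing (8) gives the upper bound.

For the lower bound, note that the coefficients of $P_nf$ are unrestricted. Give the standardized levels $J/2\le j<J$ independent priors $\Pi_{2^j}$, and set all other coefficients to zero. For a given level, the remaining observations are an independent randomization, so (9) applies by Jensen's inequality. Zero levels have nonnegative regret. The father coefficients contribute at least $-2^{j_0}\sigma_n^2$. Summing over levels proves the claim. ∎

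### 6.6. Proof of Theorem 4

Constants may now depend on $\sigma$, the wavelet and the Besov body. We first bound the sampling error; compare Donoho and Johnstone (1999). Put $\alpha'=\alpha-(1/p-1/2)_+$ and $\bar p=p\vee2$. Since $\alpha>1/p$, we can choose $\beta$ with

$$\max\{1/\bar p,\ \alpha/(2\alpha+1)\}<\beta<\min(\alpha',1).$$

Let $f_j$ be the level $j$ component of $f$. On the Besov body,
$$\|f_j\|_2\le C2^{-j\alpha'},\qquad\|\theta_j\|_{\bar p}\le C2^{-j(\alpha'+1/2-1/\bar p)}.$$

For $j<J$, the identity $\sum_k\phi(\cdot-k)=1$ gives

$$\|P_nf_j-f_j\|_2\le Cn^{-1}\|f_j'\|_2\le Cn^{-1}2^{j(1-\beta)}.$$

The father component similarly contributes $O(1/n)$. For $j\ge J$, each wavelet is nonzero at a bounded number of design points, and each point meets a bounded number of wavelets. Hence

$$\|P_nf_j\|_2\le\Big(\frac1n\sum_i|f_j(i/n)|^{\bar p}\Big)^{1/\bar p}\le Cn^{-1/\bar p}2^{j/2}\|\theta_j\|_{\bar p}\le Cn^{-1/\bar p}2^{-j(\beta-1/\bar p)}.$$

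Summing over $j$ yields $\|P_nf-f\|_2\le Cn^{-\beta}$.

Suppose an estimator has $\operatorname{Reg}_n\le\varepsilon_n$ on the body. Two applications of the triangle inequality give

$$\sup_f(E\|\hat f-f\|_2^2)^{1/2}\le(R_T^*)^{1/2}+\varepsilon_n^{1/2}+Cn^{-\beta}.$$

The minimax risk, and hence $R_T^*$, is at least $cn^{-2\alpha/(2\alpha+1)}$ [Donoho and Johnstone (1998)]. This standard bound comes from a hypercube at the level with $2^j\asymp n^{1/(2\alpha+1)}$ and holds for all $p,q$. It therefore suffices to have $\varepsilon_n=O(n^{-2\alpha/(2\alpha+1)-c})$. For MixBlock this follows from Theorem 3.

For SureBlock, the conditions $p\ge1$ and $\alpha>1/p$ imply $2\alpha'>\alpha$. We can thus choose $\gamma$ with

$$\max\Big\{2(1-2\beta),\ \frac2{4\alpha'+1}\Big\}<\gamma<\frac2{2\alpha+1}.$$

By Theorem 2, the levels with $2^j\le n^\gamma$ contribute at most $Cn^{\gamma/2-1}(\log n)^{3/2}$ to the regret. Over the remaining levels, the standardized means have total squared norm at most

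$$Cn(n^{-2\gamma\alpha'}+n^{-2\beta})=o(n^{\gamma/2}).$$

So (25) applies at each of them, and their total risk is $O(n^{\gamma/2-1})$. Since $\gamma/2-1<-2\alpha/(2\alpha+1)$, the proof is complete. ∎
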